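# A Nonlinear Liapunov Theorem for n-Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many real pseudocontinuous set functions on a finite atomless measure space and any positive integer $n$, it is shown that there is a measurable partition into $n$ sets such that each function has exactly the same value on all $n$ parts. No additivity, monotonicity, or convexity is assumed, and $n$ need not be a prime power. The proof rests on a measurable tiling of a suitable pro-$p$ group by $n$ translates of one set, where $p$ is a prime dividing $n$.

## 1. INTRODUCTION

The optimization theory of set functions, developed by Morris [21] for one set and by Corley [10] for $n$ sets, is built on the convexity theorem of Liapunov [18]. That theorem concerns integrals, and in [10] it is applied to the derivatives of nonlinear set functions. The closing remarks of [10] call for a theory that admits equality constraints and the requirement that the sets form a partition. The first question about such constraints is whether they can be satisfied. The basic instance is to find a partition $(S_1,\dots,S_n)$ of a finite atomless measure space for which

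$$H_j(S_1)=H_j(S_2)=\cdots=H_j(S_n),\qquad j=1,\dots,m.$$

If the $H_j$ are integrals, a solution exists by Liapunov's theorem [13, 14].

For functions that are merely continuous, two kinds of results are known. If $n$ is a prime power, theorems of Borsuk–Ulam type give a solution for every $m$; see [22] for $n=2$, [15] for primes, and [6, 17] for prime powers. If $n$ is arbitrary, one nonadditive function can be equalized [4], even together with several measures [2]. These results also provide parts of a special shape, such as intervals or convex bodies. For measures one passes from primes to all $n$ by repeated subdivision [3], but this step needs additivity. The difficulty of equalizing more than one nonadditive function is discussed in [2]. To our knowledge the problem has been open even for $m=2$, $n=6$, and arbitrary measurable parts.

In this paper a measurable solution is shown to exist for all $m$ and $n$ whenever the $H_j$ are pseudocontinuous, i.e., continuous in the pseudometric $\mu(R\Delta S)$. More generally, the sets may be required to cover each point a prescribed number of times, and the $H_j$ may be coupled through finitely many real pseudocontinuous $n$-set functions. The symmetry of the $n$ parts is not enough to prove this (Example 5.4). Instead the parts are placed in an infinite family of sets that is permuted transitively by a pro-$p$ group. A finite $p$-group can be tiled by $n$ translates of a set only if $n$ is a power of $p$. The main new step is that a suitable pro-$p$ group can be so tiled, up to a null set, as soon as $p$ divides $n$. This is combined with a version of a Borsuk–Ulam theorem of Dranishnikov and Levin [12].

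Section 2 contains the definitions and the precise problem. The tilings are constructed in Section 3, and the topological theorem is proved in Section 4. The main result, Theorem 5.1, and its consequences are given in Section 5.

## 2. PRELIMINARIES

The measure space $(X,\mathscr A,\mu)$ is always finite and atomless, and is normalized so that $\mu(X)=1$. As in [10], $\mathscr A^n$ carries the pseudometric

$$d[(R_1,\dots,R_n),(S_1,\dots,S_n)]=\Big[\sum_{i=1}^n\mu^2(R_i\Delta S_i)\Big]^{1/2}.$$

A function on $\mathscr A^n$, or on $\mathscr A\times\mathbb R^l$, is *pseudocontinuous* if it is continuous in the resulting topology. Its values are then unaffected when the sets are changed by null sets. Uniform continuity is never assumed.

**DEFINITION 2.1.** The $n$-tuple $(S_1,\dots,S_n)\in\mathscr A^n$ is a *redistribution* of $(R_1,\dots,R_n)\in\mathscr A^n$ if

$$\chi_{S_1}+\cdots+\chi_{S_n}=\chi_{R_1}+\cdots+\chi_{R_n}.\tag{1}$$

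The redistributions of $(X,\varnothing,\dots,\varnothing)$ are the measurable partitions of $X$.

Let $C:\mathscr A^n\to\mathbb R^l$ and $H:\mathscr A\times\mathbb R^l\to\mathbb R^m$ be pseudocontinuous. The problem is to satisfy (1) together with

$$H(S_1,c)=\cdots=H(S_n,c),\qquad\text{where } c=C(S_1,\dots,S_n).\tag{2}$$

The vector $c$ may represent prices or other aggregate effects of the whole allocation. A constant $C$ gives the equations of Section 1.

**DEFINITION 2.2.** Let $p$ be a prime. A *pro-$p$ group* will mean the inverse limit $\Gamma$ of a sequence of finite $p$-groups $\Gamma_1,\Gamma_2,\dots$ under surjective homomorphisms $\varphi_j:\Gamma_{j+1}\to\Gamma_j$. It is a compact metrizable group. Its projections are denoted by $\pi_j:\Gamma\to\Gamma_j$, and its Haar probability measure by $\eta$.

Two standard facts of measure theory will be used.

**RESULT 2.3.** (a) Every Borel probability measure on a compact metric space is the distribution of some measurable map defined on $X$.

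(b) For every Borel set $T\subset\Gamma$ and $\varepsilon>0$ there are $j$ and $T'\subset\Gamma_j$ with $\eta(T\Delta\,\pi_j^{-1}T')<\varepsilon$.

## 3. MEASURABLE TILINGS OF PRO-p GROUPS

Measurable tilings by finitely many translates of a set have been studied for spheres in [9] and for abelian group actions in [16]. The tiling of Theorem 3.5 is obtained as a limit of fractional tilings of finite sets. As in Lindenstrauss's proof [19] of Liapunov's theorem, a fractional solution is perturbed by a solution of the homogeneous equations. Here such solutions are created by enlarging the group. Two elementary lemmas are needed.

**LEMMA 3.1.** *Let $U_1,\dots,U_r$ belong to a finite $p$-group $P$ of invertible linear operators on a finite-dimensional complex vector space. If $p$ does not divide $r$, then $U_1+\cdots+U_r$ is invertible.*

*Proof.* Regard $a=U_1+\cdots+U_r$ as an element of the group ring $\mathbb Z[P]$. The kernel of left multiplication by $a$ on $\mathbb F_p[P]$ is invariant under right multiplication by $P$. If this kernel were nonzero, counting orbits modulo $p$ would give a nonzero fixed vector in it. The kernel would then contain the sum $b$ of all elements of $P$. But $ab=rb\ne0$ in $\mathbb F_p[P]$.

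Left multiplication by $a$ on $\mathbb Z[P]$ therefore has nonzero determinant. Hence $a$ is invertible in $\mathbb Q[P]$, and so in every complex representation. ∎

**LEMMA 3.2.** *Let $n\ge3$, let $u_1,\dots,u_n\in(0,1)$ have an integer sum, and put $a_i=u_i(1-u_i)$. Then there are complex numbers $z_3,\dots,z_n$ of modulus one such that*

$$|a_1-a_2|<|a_3z_3+\cdots+a_nz_n|<a_1+a_2.\tag{3}$$

*Proof.* Let $\psi$ be the even function of period one that equals $u(1-u)$ on $[0,1]$. For $u,v\in[0,1]$, the difference $\psi(u)+\psi(v)-\psi(u+v)$ is $2uv$ if $u+v\le1$, and is $2(1-u)(1-v)$ otherwise. Thus $\psi$ is subadditive, and strictly so when neither argument is an integer. Consequently

$$a_i=\psi\Big(\sum_{j\ne i}u_j\Big)<\sum_{j\ne i}a_j,\qquad i=1,\dots,n.\tag{4}$$

By the usual criterion for the side lengths of a plane polygon, the values of $|a_3z_3+\cdots+a_nz_n|$ fill the interval $[\alpha,\beta]$, where

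$$\beta=a_3+\cdots+a_n,\qquad \alpha=\max\{0,\ 2\max_{i\ge3}a_i-\beta\}.$$

From (4), $\beta>|a_1-a_2|$ and $\alpha<a_1+a_2$. So $[\alpha,\beta]$ meets the nonempty open interval $(|a_1-a_2|,\,a_1+a_2)$. ∎

Now let $n\ge3$ be divisible by $p$, and write $n=qr$, where $q$ is a power of $p$ and $p\nmid r$. The set

$$J=(\mathbb Z/q)\times\{1,\dots,r\}$$

has $n$ elements $(t,s)$, of which $(q-1)r\ge2$ have $t\neq0$. Fix an integer $k$ with $0<k<n$.

**DEFINITION 3.3.** A *system* consists of a nonempty finite set $Y$, permutations $\sigma_{ts}$ of $Y$, $(t,s)\in J$, which generate a $p$-group, and functions $f_t:Y\to(0,1)$, $t\in\mathbb Z/q$, such that

$$\sum_{(t,s)\in J}f_t(\sigma_{ts}y)=k\qquad\text{for all }y\in Y.\tag{5}$$

Its *defect* $\delta$ is the mean of $f_t(y)(1-f_t(y))$ over all $t$ and $y$.

**LEMMA 3.4.** *For every system $(Y,\sigma_{ts},f_t)$ with defect $\delta$ there are a finite set $\Omega$ and a system $(Y\times\Omega,\sigma'_{ts},f'_t)$ with the following properties.*

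(a) *The first coordinate of $\sigma'_{ts}(y,w)$ is $\sigma_{ts}y$.*

(b) *The mean of $f'_t(y,w)$ over $w\in\Omega$ is $f_t(y)$.*

(c) *The new defect is at most $\delta-\delta^2/8$.*

*Proof.* Let $P$ be the group generated by the $\sigma_{ts}$, and put $a_t=f_t(1-f_t)$. Let $\Omega_\infty$ be the group of complex roots of unity whose order is a power of $p$. It is dense in the unit circle. We first find functions $z_{ts}:Y\to\Omega_\infty$ and $h_t:Y\to\mathbb C$ such that

$$\sum_{(t,s)\in J}z_{ts}(y)\,h_t(\sigma_{ts}y)=0\qquad\text{for all }y\in Y,\tag{6}$$

$$a_t/2<|h_t|<\min\{f_t,1-f_t\}\qquad\text{on }Y.\tag{7}$$

Choose two indices $(t,s)$ with $t\ne0$ and call them exceptional. For each $y$ apply Lemma 3.2 to the $n$ terms of (5), with the exceptional indices in the first two places. This gives $z_{ts}(y)$ for all nonexceptional indices. Since the inequalities (3) are strict, these numbers may be taken in $\Omega_\infty$. They are fixed from now on.

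In particular, the operator

$$(Lh)(y)=\sum_{s=1}^r z_{0s}(y)\,h(\sigma_{0s}y),\qquad h\in\mathbb C^Y,$$

is now fixed. Let $\Omega_0$ be a finite subgroup of $\Omega_\infty$ containing all $z_{0s}(y)$. The operators $h\mapsto z\cdot(h\circ\sigma)$, with $z:Y\to\Omega_0$ and $\sigma\in P$, form a finite $p$-group. Since $L$ is a sum of $r$ of them, it is invertible by Lemma 3.1.

By (3), for each $y$ there are numbers $z_{ts}(y)$ of modulus one at the two exceptional indices for which

$$\varepsilon(y)=\sum_{(t,s)\in J}z_{ts}(y)\,a_t(\sigma_{ts}y)$$

vanishes. Replacing these two numbers by nearby elements of $\Omega_\infty$ leaves $L$ unchanged and makes $\max_y|\varepsilon(y)|$ as small as desired. Put

$$h_0=a_0-L^{-1}\varepsilon,\qquad h_t=a_t\quad(t\ne0).$$

Then (6) holds exactly. Since $0<a_t<\min\{f_t,1-f_t\}$ on the finite set $Y$, (7) holds when $\varepsilon$ is small enough.

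Let $\Omega$ be a finite subgroup of $\Omega_\infty$ of order at least three containing all $z_{ts}(y)$. Define

$$\sigma'_{ts}(y,w)=(\sigma_{ts}y,\ z_{ts}(y)w),\qquad f'_t(y,w)=f_t(y)+\operatorname{Re}[h_t(y)w].$$

The permutations $(y,w)\mapsto(\sigma y,z(y)w)$, with $\sigma\in P$ and $z:Y\to\Omega$, form a group of order $|P|\,|\Omega|^{|Y|}$. Hence the $\sigma'_{ts}$ generate a $p$-group. By (7) the $f'_t$ take values in $(0,1)$, and by (5) and (6) they satisfy (5) on $Y\times\Omega$. So a system with property (a) has been defined.

Both $w$ and $w^2$ have mean zero on $\Omega$. This gives (b), and shows that the mean of $f'_t(1-f'_t)$ over $w$ is

$$a_t(y)-\tfrac12|h_t(y)|^2\le a_t(y)-\tfrac18a_t(y)^2.$$

Averaging over $t$ and $y$ and applying Jensen's inequality gives (c). ∎

**THEOREM 3.5.** *Let $p$ be a prime dividing $n$. Then there are a pro-$p$ group $\Gamma$, elements $g_1,\dots,g_n\in\Gamma$, and Borel sets $T_0,\dots,T_n\subset\Gamma$ such that*

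$$\sum_{i=1}^n\chi_{T_k}(g_i\gamma)=k\qquad\text{for }\eta\text{-almost all }\gamma,\quad k=0,\dots,n.\tag{8}$$

*In particular, $n$ translates of $T_1$ tile $\Gamma$ up to a null set.*

*Proof.* Take $T_0=\varnothing$ and $T_n=\Gamma$. For $n=2$ the group $\mathbb Z/2$ suffices, with $T_1$ a point. Let $n\ge3$. It is enough to treat one value $0<k<n$, since one may then take the direct product of the $n-1$ groups obtained and define each $g_i$ componentwise.

Start with the system in which $Y_1$ is a point and $f_t^1=k/n$. Repeated application of Lemma 3.4 gives systems $(Y_j,\sigma^j_{ts},f^j_t)$. Their defects satisfy $0<\delta_{j+1}\le\delta_j-\delta_j^2/8$, so $\delta_j\to0$.

Let $Y$ be the inverse limit of the $Y_j$. It is a product of finite sets, and we give it the product of the uniform measures. By (a), the $\sigma^j_{ts}$ define measure-preserving homeomorphisms $\sigma_{ts}$ of $Y$. By (b), $f^1_t,f^2_t,\dots$ is a bounded martingale on $Y$. It converges almost everywhere, and since $\delta_j\to0$ its limit is almost everywhere the characteristic function of a Borel set $B_t$. The $\sigma_{ts}$ preserve null sets, so (5) yields

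$$\sum_{(t,s)\in J}\chi_{B_t}(\sigma_{ts}y)=k\qquad\text{for almost all }y\in Y.\tag{9}$$

The $q$ sets $B_t$ are next merged into one. On $Z=Y\times\mathbb Z/q$, with the product probability measure, define

$$g_{ts}(y,c)=(\sigma_{t+c,\,s}\,y,\ t+c),\qquad B=\{(y,c):y\in B_c\}.$$

For fixed $c$ the index $t+c$ runs through $\mathbb Z/q$. Hence (9) gives

$$\sum_{(t,s)\in J}\chi_B(g_{ts}\zeta)=k\qquad\text{for almost all }\zeta\in Z.\tag{10}$$

Let $\Gamma_j$ be the group of permutations of $Y_j\times\mathbb Z/q$ generated by those that the $g_{ts}$ induce, and let $P_j$ be the group generated by the $\sigma^j_{ts}$. Every element of $\Gamma_j$ has the form $(y,c)\mapsto(\tau_cy,\,t+c)$ with all $\tau_c\in P_j$. The permutations of this form constitute a group of order $q|P_j|^q$, so $\Gamma_j$ is a $p$-group. The natural homomorphisms $\Gamma_{j+1}\to\Gamma_j$ are surjective. Their inverse limit $\Gamma$ contains the $g_{ts}$ and acts continuously on $Z$, preserving the measure.

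For each $\gamma\in\Gamma$, the equality in (10) holds at $\gamma\zeta$ for almost all $\zeta$. By Fubini's theorem there is a point $\zeta_0$ such that it holds at $\gamma\zeta_0$ for almost all $\gamma$. Set $T_k=\{\gamma:\gamma\zeta_0\in B\}$ and list the $g_{ts}$ as $g_1,\dots,g_n$. Then (8) follows. ∎

For $n\ge2$ the hypothesis $p\mid n$ is also necessary. Indeed, suppose that (8) holds for $k=1$ and that $p\nmid n$. The conditional expectation $f$ of $\chi_{T_1}$ given $\pi_j$ satisfies $\sum_if(\pi_j(g_i)\gamma)=1$ on $\Gamma_j$. By Lemma 3.1, $f=1/n$. Letting $j\to\infty$ gives $\chi_{T_1}=1/n$ almost everywhere, which is impossible.

## 4. FUNCTIONS CONSTANT ON AN ORBIT

In this section $\Gamma$ is any pro-$p$ group.

**DEFINITION 4.1.** Let $\mathscr M$ be the set of measurable maps $\xi:X\to\Gamma$ with distribution $\eta$, under the pseudometric

$$d_\Gamma(\xi,\xi')=\sum_{j=1}^\infty2^{-j}\mu\{x:\pi_j\xi(x)\ne\pi_j\xi'(x)\}.$$

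The group $\Gamma$ acts continuously on $\mathscr M$ by $(g\xi)(x)=g\,\xi(x)$.

**LEMMA 4.2.** *For every Borel set $T\subset\Gamma$, the map $\xi\mapsto\xi^{-1}(T)$ from $\mathscr M$ to $\mathscr A$ is continuous.*

*Proof.* Given $\varepsilon>0$, choose $j$ as in Result 2.3(b). Since $\xi$ and $\xi'$ both have distribution $\eta$,

$$\mu[\xi^{-1}(T)\,\Delta\,\xi'^{-1}(T)]\le2\varepsilon+2^jd_\Gamma(\xi,\xi').\qquad∎$$

It will be shown that every continuous map from $\mathscr M$ to $\mathbb R^m$ is constant on some orbit. Dranishnikov and Levin [12] proved a theorem of this kind for infinite products of spheres acted on by cyclic $p$-groups, and extended it to countable products of finite $p$-groups. Lemma 4.4 and the limit argument following it are versions of their result, and the plan of adding one factor at a time is theirs. Their proof uses the Sullivan conjecture. We give a short proof of the form needed here from Carlsson's solution of the Segal conjecture.

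Let $P$ be a finite group, $K$ a finite $P$-CW complex, and $V$ a finite-dimensional orthogonal representation of $P$. The equivariant stable cohomotopy group is

$$\omega_P^V(K)=\operatorname*{colim}_W\,[S^W\wedge K_+,\ S^{W\oplus V}]^P.$$

Here $W$ ranges over representations, $S^W$ is the one-point compactification, and the brackets denote based equivariant homotopy classes [20]. This group is a module over the Burnside ring $\mathbf B(P)$.

The map $(w,\kappa)\mapsto(w,0)$ defines the *Euler class* $e\in\omega_P^V(K)$, which is natural in $K$. If there is an equivariant map $\Theta:K\to V\setminus\{0\}$, then $e=0$, by the homotopy $(w,\kappa)\mapsto(w,\lambda\Theta(\kappa))$, $0\le\lambda\le\infty$.

Let $E_NP$ be the join of $N$ copies of $P$. Its points are the ordered formal convex combinations $\lambda_1\gamma_1+\cdots+\lambda_N\gamma_N$ with $\gamma_i\in P$, and $P$ acts by left multiplication. These are finite free $P$-complexes whose union is contractible.

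The next lemma is Carlsson's theorem [8], in the pro-group form of [1]; see also [20, Chap. XX].

**LEMMA 4.3.** *Let $M=\omega_P^V(K)$, and let $I$ be the augmentation ideal of $\mathbf B(P)$. The projections $K\times E_NP\to K$ induce an isomorphism of pro-groups*

$$\{M/I^\nu M\}_\nu\longrightarrow\{\omega_P^V(K\times E_NP)\}_N.$$

*In particular, for each $\nu$ there is an $N$ such that the quotient map $M\to M/I^\nu M$ is the composite of the map $M\to\omega_P^V(K\times E_NP)$ with a homomorphism $\omega_P^V(K\times E_NP)\to M/I^\nu M$.*

The theorem is often quoted in integer degrees only. The form with $V$ follows from that one by induction over the cells of the finite $P$-spectrum $S^{-V}\wedge K_+$, using the Artin–Rees lemma and the five lemma.

If $P$ is a $p$-group, then

$$I^\nu\subset p\,\mathbf B(P)\qquad\text{for some }\nu.\tag{11}$$

To see this, embed $\mathbf B(P)$ as a subring of $\mathbb Z^b$ by counting the fixed points of one subgroup from each of the $b$ conjugacy classes. The matrix of the embedding is triangular with powers of $p$ on the diagonal, so $p^a\mathbb Z^b\subset\mathbf B(P)$ for some $a$. The number of fixed points of a $p$-group on a finite set is congruent modulo $p$ to the size of the set, so $I\subset p\mathbb Z^b$. Thus (11) holds with $\nu=a+1$.

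**LEMMA 4.4.** *For every $m$ there are integers $N_1,N_2,\dots$ with the following property. For each $j$, let $\Gamma_j$ act diagonally on*

$$K_j=E_{N_1}\Gamma_1\times\cdots\times E_{N_j}\Gamma_j.$$

*Then every continuous $f:K_j\to\mathbb R^m$ is constant on some orbit.*

*Proof.* Let $V_j$ be the space of functions $v:\Gamma_j\to\mathbb R^m$ with sum zero, under the action $(gv)(\gamma)=v(g^{-1}\gamma)$. The $N_j$ are chosen inductively so that the Euler class in $\omega_{\Gamma_j}^{V_j}(K_j)$ is not divisible by $p$. To begin, let $\Gamma_0$ be trivial and $K_0$ a point. Then $V_0=0$, the cohomotopy group is $\mathbb Z$, and $e=1$.

Suppose that $K_j$ has been chosen. Let $P=\Gamma_{j+1}$ act on $K_j$ through $\Gamma_j$, and let $Q$ be the kernel of $P\to\Gamma_j$. Then $Q$ acts trivially on $K_j$, and the fixed subspace $V_{j+1}^Q$ is isomorphic to $V_j$. Restriction of maps to the $Q$-fixed points therefore defines a homomorphism

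$$M=\omega_P^{V_{j+1}}(K_j)\longrightarrow\omega_{\Gamma_j}^{V_j}(K_j),$$

which takes the Euler class to the Euler class. Hence the Euler class $e\in M$ is not in $pM$.

Take $\nu$ from (11), and take $N_{j+1}=N$ from Lemma 4.3. The Euler class of $K_{j+1}=K_j\times E_NP$ is the image of $e$. If it were divisible by $p$, Lemma 4.3 would give $e\in pM+I^\nu M=pM$, a contradiction. This completes the induction.

Now let $f:K_j\to\mathbb R^m$ be continuous. The formula

$$\Theta(\kappa)(\gamma)=f(\gamma^{-1}\kappa)-\frac1{|\Gamma_j|}\sum_{g\in\Gamma_j}f(g\kappa)$$

defines an equivariant map $K_j\to V_j$. Since the Euler class is nonzero, $\Theta(\kappa)=0$ for some $\kappa$. Then $f$ is constant on the orbit of $\kappa$. ∎

**THEOREM 4.5.** *For every pro-$p$ group $\Gamma$ and every $m$ there is a compact $\Gamma$-invariant set $\mathscr K\subset\mathscr M$ such that every continuous $f:\mathscr K\to\mathbb R^m$ is constant on some orbit.*

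*Proof.* Take the $N_j$ from Lemma 4.4. The group $\Gamma$ acts on the compact metrizable space $K=\prod_{j=1}^\infty E_{N_j}\Gamma_j$. We first show that $K$ has the stated property.

Let $f:K\to\mathbb R^m$ be continuous. Holding the coordinates after the $j$th at fixed values gives continuous functions $f_j$ on $K_j$. By uniform continuity,

$$\varepsilon_j=\sup_{\kappa\in K}|f(\kappa)-f_j(\kappa_1,\dots,\kappa_j)|\longrightarrow0.$$

Lemma 4.4, applied to $f_j$, gives $\kappa^j\in K$ with $|f(g\kappa^j)-f(\kappa^j)|\le2\varepsilon_j$ for all $g\in\Gamma$. Any limit $\kappa$ of a subsequence of the $\kappa^j$ satisfies $f(g\kappa)=f(\kappa)$ for all $g$.

It remains to construct a continuous equivariant map $\Xi:K\to\mathscr M$, for then $\mathscr K=\Xi(K)$ is as required.

Choose maps $s_j:\Gamma_j\to\Gamma_{j+1}$ with $\varphi_j\circ s_j$ the identity. For an arbitrary sequence $b=(b_j)\in\prod_j\Gamma_j$, define

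$$\rho_1=b_1,\qquad\rho_{j+1}=b_{j+1}\,s_j\big(\varphi_j(b_{j+1})^{-1}\rho_j\big).$$

Then $\varphi_j(\rho_{j+1})=\rho_j$, so $\rho(b)=(\rho_j)$ belongs to $\Gamma$. The element $\rho_j$ depends only on $b_1,\dots,b_j$. By induction on $j$, replacing each $b_j$ by $\pi_j(g)b_j$ replaces $\rho(b)$ by $g\rho(b)$.

For $\kappa\in K$ write $\kappa_j=\lambda_1\gamma_1+\cdots+\lambda_{N_j}\gamma_{N_j}$. Define a step function of $t\in[0,1)$ by

$$b_j(\kappa,t)=\gamma_i\qquad\text{if }\lambda_1+\cdots+\lambda_{i-1}\le t<\lambda_1+\cdots+\lambda_i.$$

By Result 2.3(a) there is a measurable map $(\tau,\theta):X\to[0,1)\times\Gamma$ whose distribution is the product of Lebesgue measure and $\eta$. Put

$$\Xi(\kappa)(x)=\rho\big(b(\kappa,\tau(x))\big)\,\theta(x).$$

By Fubini's theorem and the invariance of $\eta$, $\Xi(\kappa)$ has distribution $\eta$. Also $\Xi(g\kappa)=g\,\Xi(\kappa)$.

Finally, if $\kappa'\to\kappa$, then for each $j$ the set of $t$ with $b_j(\kappa',t)\ne b_j(\kappa,t)$ has Lebesgue measure tending to zero. Since $\rho_j$ depends only on $b_1,\dots,b_j$, it follows that $d_\Gamma(\Xi(\kappa'),\Xi(\kappa))\to0$. ∎

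## 5. EQUALITY AND PARTITION CONSTRAINTS

The two preceding sections are now combined.

**THEOREM 5.1.** *Let $(X,\mathscr A,\mu)$ be a finite atomless measure space, let $n,l,m$ be positive integers, and let $(R_1,\dots,R_n)\in\mathscr A^n$. For all pseudocontinuous $C:\mathscr A^n\to\mathbb R^l$ and $H:\mathscr A\times\mathbb R^l\to\mathbb R^m$ there is a redistribution $(S_1,\dots,S_n)$ of $(R_1,\dots,R_n)$ satisfying (2). Moreover, it can be chosen from a compact subset of $\mathscr A^n$ that depends only on $(R_1,\dots,R_n)$ and $l+m$.*

*Proof.* The case $n=1$ is trivial. Otherwise let $p$ be a prime dividing $n$, and take $\Gamma$, $g_i$, and $T_k$ from Theorem 3.5. Let $X_k$ be the set of points lying in exactly $k$ of the $R_i$. For $\xi\in\mathscr M$ define

$$S(\xi)=\bigcup_{k=0}^n\big[X_k\cap\xi^{-1}(T_k)\big],\qquad\mathbf S(\xi)=\big(S(g_1\xi),\dots,S(g_n\xi)\big).$$

Both maps are continuous by Lemma 4.2. Since $\xi$ has distribution $\eta$, (8) shows that for almost all $x\in X_k$,

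$$\sum_{i=1}^n\chi_{S(g_i\xi)}(x)=\sum_{i=1}^n\chi_{T_k}(g_i\,\xi(x))=k.$$

Thus $\mathbf S(\xi)$ satisfies (1) outside a null set. On that null set let its $i$th member be redefined to agree with $R_i$. The result is a redistribution at distance zero from $\mathbf S(\xi)$, so no value of $C$ or $H$ is changed.

Let $\mathscr K$ be the compact set of Theorem 4.5 for the dimension $l+m$. Define the continuous functions

$$c(\xi)=C(\mathbf S(\xi)),\qquad f(\xi)=\big(c(\xi),\ H(S(\xi),c(\xi))\big).$$

There is a $\xi\in\mathscr K$ with $f(g\xi)=f(\xi)$ for all $g\in\Gamma$. In particular $c(g_i\xi)=c(\xi)$, and hence

$$H\big(S(g_i\xi),c(\xi)\big)=H\big(S(g_i\xi),c(g_i\xi)\big)=H\big(S(\xi),c(\xi)\big),\qquad i=1,\dots,n.$$

This is (2) for $\mathbf S(\xi)$. The required compact set is $\mathbf S(\mathscr K)$, with its members corrected on null sets as above. ∎

An $n$-set optimization problem whose constraints are (1) and (2), with $C$ and $H$ pseudocontinuous, is therefore always feasible. The statement announced in Section 1 is a special case.

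**COROLLARY 5.2.** *Let $(X,\mathscr A,\mu)$ be a finite atomless measure space, and let $H_1,\dots,H_m:\mathscr A\to\mathbb R$ be pseudocontinuous. For every $n$ there is a measurable partition $(S_1,\dots,S_n)$ of $X$ into sets of equal measure such that*

$$H_j(S_1)=\cdots=H_j(S_n),\qquad j=1,\dots,m.$$

*Proof.* Apply Theorem 5.1 to $(X,\varnothing,\dots,\varnothing)$ with $C=0$ and $H(S,c)=(\mu(S),H_1(S),\dots,H_m(S))$. ∎

In the fair division model of Bogomolnaia and Moulin [7], shares are measurable sets and utilities are pseudocontinuous but need not be monotone. Corollary 5.2 extends their equipartition lemma from one utility to any finite number. In particular, an exactly envy-free division exists in that model for every number of agents, since every agent is indifferent among the $n$ parts.

If $H$ is a vector of integrals, the common value in Theorem 5.1 must be $\frac1n\sum_iH(R_i)$. The theorem then reduces to Liapunov's convexity theorem with rational weights. A counterpart with real weights requires only Section 4. It states that every randomized set is a mixture of sets lying in a single level set of $H$.

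**THEOREM 5.3.** *Let $(X,\mathscr A,\mu)$ be a finite atomless measure space, let $H:\mathscr A\to\mathbb R^m$ be pseudocontinuous, and let $u:X\to[0,1]$ be measurable. Put $\Gamma=\prod_{j=1}^\infty\mathbb Z/2$. Then there are sets $S_g\in\mathscr A$, $g\in\Gamma$, with $\chi_{S_g}(x)$ jointly measurable, such that $H(S_g)$ does not depend on $g$ and*

$$\int_\Gamma\chi_{S_g}(x)\,d\eta(g)=u(x)\qquad\text{for all }x\in X.\tag{12}$$

*Proof.* By binary expansion, $u=\sum_{j\ge1}2^{-j}\chi_{X_j}$ with $X_j\in\mathscr A$. Let $T_j\subset\Gamma$ consist of the sequences whose first nonzero coordinate is the $j$th. These sets are disjoint and $\eta(T_j)=2^{-j}$. Put

$$S(\xi)=\bigcup_{j=1}^\infty\big[X_j\cap\xi^{-1}(T_j)\big],\qquad\xi\in\mathscr M.$$

The terms after the $j$th have total measure at most $2^{-j}$ for every $\xi$, so $S$ is continuous by Lemma 4.2. By Theorem 4.5 there is a $\xi$ for which $H(S(g\xi))$ is independent of $g$. With $S_g=S(g\xi)$, the left side of (12) equals $\sum_j\chi_{X_j}(x)\,\eta(T_j\,\xi(x)^{-1})=u(x)$. ∎

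For $H(S)=\int_Sh\,d\mu$ with $h:X\to\mathbb R^m$ integrable, (12) gives $H(S_g)=\int uh\,d\mu$. The range of $H$ is then the image of the convex, weak\* compact set $\{u:0\le u\le1\}$ under a weak\* continuous linear map. This is Liapunov's theorem in full.

Finally, the coupling in (2) cannot be replaced by an arbitrary symmetric dependence on the whole partition. The following example transfers a construction of Avvakumov, Karasev, and Skopenkov [5] to $\mathscr A^n$.

**EXAMPLE 5.4.** Suppose that $n\ge2$ is not a prime power. There are pseudocontinuous $\Phi_1,\dots,\Phi_n:\mathscr A^n\to\mathbb R^5$ such that permuting the $S_i$ permutes the values $\Phi_i$ in the same way, while no partition satisfies $\Phi_1=\cdots=\Phi_n$.

Let $\Sigma$ be the unit sphere of $\{(w_1,\dots,w_n)\in(\mathbb R^2)^n:\sum w_i=0\}$. By [5, Lemma 10] there is a map $\alpha:\Sigma\to\Sigma$ of degree zero that commutes with the symmetric group $\mathfrak S_n$. Form the mapping telescope $\Lambda$ from the cylinders $\Sigma\times[0,1]\times\{j\}$, $j\ge0$, by identifying $(w,1,j)$ with $(\alpha(w),0,j+1)$. Since $\alpha$ is null-homotopic, $\Lambda$ is contractible. Send $(w,t,j)$ to $((1-t)w,\,t\alpha(w))$ for even $j$, and to $(t\alpha(w),\,(1-t)w)$ for odd $j$. This defines a bounded equivariant map $\Lambda\to(\mathbb R^4)^n$ whose $n$ entries are never all equal.

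Put $\beta=\min_{i\ne j}\mu(S_i\Delta S_j)$, and let $\mathscr U$ be the metric space of $n$-tuples with $\beta>0$, taken modulo null sets. The group $\mathfrak S_n$ acts freely on $\mathscr U$ by isometries. The associated bundle over $\mathscr U/\mathfrak S_n$ with contractible fiber $\Lambda$ has a section [11], so there is an equivariant map $\mathscr U\to\Lambda$. Composition gives a bounded equivariant map $(\Psi_1,\dots,\Psi_n):\mathscr U\to(\mathbb R^4)^n$.

Define $\Phi_i=(\mu(S_i),\,\beta\Psi_i)$, with $\beta\Psi_i=0$ where $\beta=0$. If the $\Phi_i$ agreed at a partition, its parts would have measure $1/n$. Then $\beta>0$ and the $\Psi_i$ would agree, which is impossible.

## 6. REMARKS

The number of functions in Corollary 5.2 must be finite. On $[0,1]$ the countably many functions $\mu(S\cap D)$, with $D$ a dyadic interval, determine $S$ up to a null set, and so cannot all be equalized when $n\ge2$.

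The sets obtained here are only measurable. Nothing is asserted about parts that are convex or are finite unions of intervals. It would be of interest to know whether the tile in Theorem 3.5 can have a boundary of measure zero, and whether the parts in Corollary 5.2 can be taken open up to null sets when $X=[0,1]$. The proof also gives no estimate for the integers $N_j$, and hence none for the size of the compact set in Theorem 5.1.

## REFERENCES

1. J. F. ADAMS, J.-P. HAEBERLY, S. JACKOWSKI, AND J. P. MAY, A generalization of the Segal conjecture, *Topology* **27** (1988), 7–21.
2. A. AKOPYAN, S. AVVAKUMOV, AND R. KARASEV, Convex fair partitions into an arbitrary number of pieces, arXiv:1804.03057.
3. N. ALON, Splitting necklaces, *Adv. in Math.* **63** (1987), 247–253.
4. S. AVVAKUMOV AND R. KARASEV, Equipartition of a segment, arXiv:2009.09862.
5. S. AVVAKUMOV, R. KARASEV, AND A. SKOPENKOV, Stronger counterexamples to the topological Tverberg conjecture, arXiv:1908.08731.
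6. P. V. M. BLAGOJEVIĆ AND G. M. ZIEGLER, Convex equipartitions via equivariant obstruction theory, *Israel J. Math.* **200** (2014), 49–77.
7. A. BOGOMOLNAIA AND H. MOULIN, Guarantees in fair division: General or monotone preferences, arXiv:1911.10009.
8. G. CARLSSON, Equivariant stable homotopy and Segal's Burnside ring conjecture, *Ann. of Math.* **120** (1984), 189–224.
9. C. T. CONLEY, J. GREBÍK, AND O. PIKHURKO, Divisibility of spheres with measurable pieces, arXiv:2012.07567.
10. H. W. CORLEY, Optimization theory for n-set functions, *J. Math. Anal. Appl.* **127** (1987), 193–205.
11. A. DOLD, Partitions of unity in the theory of fibrations, *Ann. of Math.* **78** (1963), 223–255.
12. A. DRANISHNIKOV AND M. LEVIN, A free $\mathbb Z$-action by isometries on a compact metric space which is not embeddable into a cubical shift, arXiv:2508.14628.
13. L. E. DUBINS AND E. H. SPANIER, How to cut a cake fairly, *Amer. Math. Monthly* **68** (1961), 1–17.
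14. A. DVORETZKY, A. WALD, AND J. WOLFOWITZ, Relations among certain ranges of vector measures, *Pacific J. Math.* **1** (1951), 59–74.
15. A. FILOS-RATSIKAS, A. HOLLENDER, K. SOTIRAKI, AND M. ZAMPETAKIS, A topological characterization of modulo-$p$ arguments and implications for necklace splitting, *in* "Proceedings of the 32nd ACM–SIAM Symposium on Discrete Algorithms," 2021, pp. 2615–2634.
16. J. GREBÍK, R. GREENFELD, V. ROZHOŇ, AND T. TAO, Measurable tilings by abelian group actions, arXiv:2203.01511.
17. R. KARASEV, A. HUBARD, AND B. ARONOV, Convex equipartitions: The spicy chicken theorem, *Geom. Dedicata* **170** (2014), 263–279.
18. A. A. LIAPUNOV, Sur les fonctions-vecteurs complètement additives, *Izv. Akad. Nauk SSSR Ser. Mat.* **4** (1940), 465–478.
19. J. LINDENSTRAUSS, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.* **15** (1966), 971–972.
20. J. P. MAY, "Equivariant Homotopy and Cohomology Theory," CBMS Regional Conference Series in Mathematics, Vol. 91, Amer. Math. Soc., Providence, RI, 1996.
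21. R. J. T. MORRIS, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
22. F. W. SIMMONS AND F. E. SU, Consensus-halving via theorems of Borsuk–Ulam and Tucker, *Math. Social Sci.* **45** (2003), 15–25.
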